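\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{informal}{Theorem}
\renewcommand{\theinformal}{\Alph{informal}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Coh}{\operatorname{Coh}}
\newcommand{\defect}{\operatorname{def}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Ifw}{I_{\rightarrow}}
\newcommand{\Ibw}{I_{\leftarrow}}

\title{\textbf{Uncomputability of Quantum Information Complexity and Amortized Entanglement-Assisted Communication at Small Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
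\maketitle

\begin{abstract}
Quantum information complexity characterizes the entanglement-assisted communication needed to compute many copies of a function. Its classical zero-error counterpart can be computed to any precision from a truth table. We show that the quantum quantity cannot. There are absolute constants $t,\gamma>0$ such that the halting problem reduces to deciding whether the zero-error quantum information complexity of a total Boolean function, under a given input distribution, equals $t$ or is at least $t+\gamma$. The gap persists at every sufficiently small error. We then remove the distribution. For total functions with non-Boolean outputs, no algorithm approximates the worst-case amortized quantum communication cost with vanishing error within some constant factor larger than one. The same holds for the prior-free information complexity and the single-copy communication complexity at a small constant error. Throughout, protocols may use any finite amount of entanglement and any number of rounds. Our reduction starts from the known undecidability of gapped quantum $3$-colouring. Its main new step extracts a colouring strategy from a nearly optimal protocol, with no loss in the number of rounds or in the dimension.
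\end{abstract}

\tableofcontents

\section{Introduction}
A coding theorem replaces a limit over many copies of a task by an expression involving a single copy, in the hope that the latter can be evaluated. For interactive quantum communication, the single-copy expression is the quantum information cost of Touchette~\cite{T15}. Its prior-free version was introduced in Ref.~\cite{BGKMT}. Desruisseaux, Ducharme, Padda and Touchette~\cite{DDPT} recently gave a scheme that compresses many copies of a protocol, on worst-case classical inputs, to this prior-free cost.

Such theorems assign a rate to a given protocol. To obtain the optimal rate of a \emph{function}, one must still minimize over protocols, with no bound on their length or their entanglement. In this work we prove that no algorithm can carry out this minimization, even approximately, when the error is small.

Section~\ref{sec:intro1} presents the result for Boolean functions under an input distribution. Section~\ref{sec:intro2} presents the prior-free result, which concerns functions with larger outputs.

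\subsection{Quantum Information Complexity of Boolean Functions}
\label{sec:intro1}
\subsubsection{Background and Related Work}
\paragraph{Information complexity}
Let $QIC(f,\mu,\varepsilon)$ be the infimum of the quantum information cost, under the distribution $\mu$, of protocols that compute $f$ with error at most $\varepsilon$ on every input. For the classical zero-error analogue $IC_\mu(f)$, Braverman and Schneider proved the following.

\begin{informal}[Theorem 1.1 of \cite{BS}]
\label{inf:BS}
Some algorithm, given a total Boolean function $f$, a distribution $\mu$ and a precision $\alpha>0$, computes $IC_\mu(f)$ to within $\alpha$.
\end{informal}

The quantum quantity is harder to handle, because quantum protocols can forget information as well as learn it~\cite{LT}. Even the dependence on the number of rounds for the two-bit AND function was settled only recently, by Yao and Zhou~\cite{YZ}.

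\paragraph{Undecidability}
The theorem $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} shows that the entangled value of a nonlocal game cannot be approximated. A game is a relation to be solved without communication, so undecidability for \emph{relations} is immediate. This argument says nothing about functions: if Bob can output a prescribed value without communication, he can do so without entanglement. The quantum capacity of a noisy channel was also recently shown to be uncomputable~\cite{cap}. Our channel is noiseless and our inputs are classical.

\paragraph{Colourings}
Suppose that Alice holds a vertex of a graph and Bob holds an edge containing it. Witsenhausen~\cite{W} observed that a zero-error one-way code identifying the vertex is a colouring. The entanglement-assisted version was studied in Ref.~\cite{BBLPS}, and quantum $3$-colouring is undecidable~\cite{Ji,Harris,CM}. However, the link with colourings is fragile. Interaction reduces the cost exponentially~\cite{O}. With vanishing error, hashing reduces the amortized cost to one bit, whatever the graph. We need a link that survives interaction, error and amortization together.

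\subsubsection{Results}
\begin{informal}[Informal version of Theorem~\ref{thm:bool}]
There are constants $\gamma,\varepsilon_0>0$ such that, for each $\varepsilon\in[0,\varepsilon_0]$, no algorithm computes $QIC(f,\mu,\varepsilon)$ to within $\gamma/3$ from a total Boolean function $f$ and a rational distribution $\mu$.
\end{informal}

Here Bob produces the output. Corollary~\ref{cor:both} treats the case in which both players do, which is the setting of Theorem~\ref{inf:BS}. The function is only an equality test with side information for Bob. The difficulty lies in the distribution.

To prove the theorem, we add a rare \emph{idle} input to Witsenhausen's problem. An idle Bob knows nothing about Alice's vertex and has nothing to compute. He nevertheless receives her message, and everything it tells him is charged to the protocol. A colouring keeps this charge small. Bob could announce that he is idle, but announcing an event of small probability $w$ costs about $w\log(1/w)$, whereas sending him a colour costs only $O(w)$.

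The main work is to rule out quantum protocols that do better by signalling weakly over many rounds, or by returning information. We run the protocol on superpositions of inputs and obtain separate bounds for the two directions of communication. Both bounds involve only the final state. An entropy inequality (Lemma~\ref{lem:rare}) then shows that each bit of information sent back saves at most half a bit in the forward direction, up to a term that vanishes with the error. A protocol that nearly matches the colouring rate therefore sends almost nothing back, and the states of the idle Bob yield a strategy for the colouring game.

\subsection{Prior-Free Amortized Communication of Total Functions}
\label{sec:intro2}
\subsubsection{Background and Related Work}
Let $QCC(F,\varepsilon)$ be the least number of qubits that the players must exchange to compute $F$ with worst-case error $\varepsilon$, given free entanglement. Following the error criterion of Ref.~\cite{DDPT}, we set
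\begin{equation}
AQCC(F):=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{QCC(F^{n},\varepsilon)}{n},
\end{equation}
where all $n$ outputs must be correct together. We write $QIC(F,\varepsilon)$ for the prior-free information complexity~\cite{BGKMT}.

How much entanglement can help in computing a function is a long-standing question. For one-way protocols, Anselm, Kundu, Lalonde and Nayak~\cite{AKLN} recently found an exponential saving for a total Boolean function. Our question is how much entanglement a nearly optimal two-way protocol may need.

\subsubsection{Results}
\begin{informal}[Informal summary of Theorem~\ref{thm:total} and Corollary~\ref{cor:ent}]
There are constants $\eta,\varepsilon_0>0$ such that, for total functions $F$ with non-Boolean outputs, it is undecidable whether $AQCC(F)\le K$ or $AQCC(F)\ge(1+\eta)K$. The same holds for $QIC(F,\varepsilon_0)$ and $QCC(F,\varepsilon_0)$. No computable function of $F$ bounds the entanglement needed to achieve error $\varepsilon_0$ with fewer than $(1+\eta)QCC(F,\varepsilon_0)$ qubits.
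\end{informal}

To prove this, we replace the prior by a constraint on the type of a block of inputs, in the spirit of Ref.~\cite{DDPT}. The constraint concerns Bob alone. The remaining joint promise is checked by quantum search at a cost sublinear in the block length, which makes the function total. The protocols are explicit, and we do not use a general compression theorem.

\section{Preliminaries}
All Hilbert spaces have finite dimension. Logarithms are in base $2$, except for $\ln$, and $h_2$ is the binary entropy.

\subsection{Quantum Information Theory}
We use the standard notation $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy. Besides strong subadditivity and the inequalities of Fano and Pinsker, we use three standard facts.
\begin{itemize}
\item If $X$ is classical, some measurement of $B$ guesses $X$ with probability at least $2^{-H(X|B)}\ge1-H(X|B)$.
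\item For a state $\omega$ and $0\le E\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:gentle}
\|E\omega\|_1=\|\omega E\|_1\le\sqrt{\Tr E\omega}.
\end{equation}
\item By Uhlmann's theorem, an isometry on the purifying system takes a purification of $\omega$ to within $2\sqrt{\|\omega-\omega'\|_1}$ in trace norm of any large enough purification of $\omega'$.
\end{itemize}
Let $\DD$ dephase a specified register in its canonical basis. The relative entropy of coherence is
\begin{equation}
\Coh(\omega):=D(\omega\|\DD\omega)=H(\DD\omega)-H(\omega).
\end{equation}
It is nonnegative and convex.

\subsection{Quantum Colourings}
A \emph{weighted graph} $G$ is a simple graph on a vertex set $V$, together with a symmetric rational distribution $\pi$ on its ordered edges. We also write $\pi$ for the marginal distribution on $V$.

A \emph{$\delta$-colouring} of $G$ is a family of projective measurements $\{P^u_a\}_{a\in\mathbb Z_3}$, one for each $u\in V$, on a common space. They must satisfy $\|P^u_aP^v_a\|_2\le\delta$ for every edge $uv$ and every $a$, in the normalized Hilbert--Schmidt norm. We call $G$ \emph{colourable} if it has a $\delta$-colouring for every $\delta>0$.

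A \emph{strategy} consists of a bipartite state and, for each player and each vertex, a measurement with outcomes in $\mathbb Z_3$. With $a$ and $b$ the outcomes of the two players, we define
\begin{equation}
\defect(G):=\inf_{\text{strategies}}\Big(\mathbb E_{u\sim\pi}\Pr[a\ne b\mid u,u]+\mathbb E_{(u,v)\sim\pi}\Pr[a=b\mid u,v]\Big).
\end{equation}
The following theorem is our only source of hardness.

\begin{theorem}[Culf and Mastel \cite{CM}, building on \cite{MIP}]
\label{thm:CM}
There are a constant $s_0>0$ and an algorithm that maps a Turing machine $M$ to a weighted graph $G$ with the following properties. If $M$ halts, then $G$ is colourable. Otherwise, $\defect(G)\ge s_0$.
\end{theorem}

Soundness against synchronous strategies gives the form stated here by a theorem of Vidick~\cite{V}. That theorem says that a strategy which disagrees on equal questions with probability $\delta$ has a correlation $O(\delta^{\Omega(1)})$-close, on average over the questions, to a mixture of synchronous ones. Its constants are universal.

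\subsection{Interactive Protocols}
Alice and Bob receive $x\in\XX$ and $y\in\YY$ in registers $X$ and $Y$, and they share a pure state independent of the inputs. They apply local isometries and exchange finitely many registers. Bob then measures his output. We assume that $X$ and $Y$ are used only as controls. Copying the inputs at the start achieves this and does not increase the information cost~\cite[Proposition 9]{LT}.

For a distribution $\mu$, the inputs are purified as $\sum_{x,y}\sqrt{\mu(x,y)}\ket{x,y}_{XY}\ket{x,y}_{R}$, with $R=R_XR_Y$. At any time, $A$ and $B$ denote everything that Alice and Bob hold, \emph{including} $X$ and $Y$. While a message $C$ is in transit, the state of $ABCR$ is pure, so
\begin{equation}
\label{eq:cost}
I(C;R|B)=I(C;R|A)=H(C|A)+H(C|B).
\end{equation}
Let $\Ifw$ be the sum of \eqref{eq:cost} over Alice's messages and $\Ibw$ the sum over Bob's. The information cost of a protocol $\Pi$ is
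\begin{equation}
QIC(\Pi,\mu):=\tfrac12(\Ifw+\Ibw).
\end{equation}
Each message contributes at most $H(C)$, so this cost is at most the number of qubits exchanged. Finally,
\begin{equation}
QIC(f,\mu,\varepsilon):=\inf_\Pi QIC(\Pi,\mu),\qquad QIC(f,\varepsilon):=\inf_\Pi\max_\mu QIC(\Pi,\mu),
\end{equation}
where $\Pi$ ranges over protocols with error at most $\varepsilon$ on every input.

If the protocol does not act on two registers $W$ and $W'$, then
\begin{equation}
\label{eq:flow}
\sum_{C\text{ sent by Alice}}I(C;W|BW')\ \ge\ I(W;BW')_{\rm final}-I(W;BW')_{\rm initial}.
\end{equation}
Indeed, receiving $C$ raises $I(W;BW')$ by the corresponding summand. Local isometries preserve this quantity, and sending a register cannot raise it. The same inequality holds with the players exchanged.

\section{Round-Independent Bounds on the Information Flow}
In this section we bound $\Ifw$ and $\Ibw$ in terms of the final state of a protocol. We then compare the two bounds when one of Bob's inputs is rare.

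\subsection{Mixtures of Product Distributions}
Fix a protocol. For a distribution $p$ on $\XX$ and an input $y$, run it on $\sum_x\sqrt{p(x)}\ket{x}_{R_X}\ket x_X\ket y_Y$, and let $\rho_{p,y}$ be the final state of $R_XA$. Coherence always refers to the register $R_X$. Running a protocol on superposed inputs is a classical device of the subject~\cite{CDNT,JRS}.

\begin{lemma}
\label{lem:mix}
Let $\mu=\sum_\lambda m_\lambda\,(p_\lambda\times q_\lambda)$ be a mixture of product distributions, and let $\Lambda$ be the random label $\lambda$. Define
\[
\rho_\lambda:=\sum_yq_\lambda(y)\rho_{p_\lambda,y},\qquad
\chi_\lambda:=H(\rho_\lambda)-\sum_yq_\lambda(y)H(\rho_{p_\lambda,y}).
\]
Then, with $B$ denoting Bob's final registers,
\begin{align}
\Ifw&\ge I(\Lambda;B|Y)+H(X|\Lambda)-\sum_\lambda m_\lambda\Coh(\rho_\lambda),\label{eq:fw}\\
\Ibw&\ge\sum_\lambda m_\lambda\chi_\lambda.\label{eq:bw}
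\end{align}
Moreover, $\Coh(\rho_{p,y})$ equals the final value of $H(X|B)$ when $X\sim p$ and $Y=y$.
\end{lemma}

\begin{proof}
First take a single product distribution $p\times q$, with associated $\rho$ and $\chi$. By the chain rule, $I(C;R|B)\ge I(C;R_X|BR_Y)$. Since $I(R_X;BR_Y)$ is initially zero, \eqref{eq:flow} gives
\[
\Ifw\ge H(p)-H(R_X|BR_Y)_{\rm final}.
\]
The final state is pure, so $H(R_X|BR_Y)=H(A)-H(R_XA)$. Once dephased, $R_X$ is a copy of the register $X$ inside $A$. Hence $H(A)=H(\DD\rho)$, and $H(R_X|BR_Y)=\Coh(\rho)$. When $q$ is a point mass, this is the last claim of the lemma.

In the same way, $\Ibw\ge I(R_Y;AR_X)_{\rm final}$. This equals $\chi$, because Bob's copy of $y$ makes $R_Y$ classical in that marginal.

For a mixture, we trace out $R$ and adjoin the classical label $\Lambda$. Strong subadditivity gives
\[
H(C|A)+H(C|B)\ge H(C|A\Lambda)+H(C|B\Lambda)+I(C;\Lambda|B).
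\]
By \eqref{eq:cost}, the first two terms on the right give the average cost of the message under the product distributions. The last term is nonnegative. By \eqref{eq:flow}, its sum over Alice's messages is at least $I(\Lambda;B)-I(\Lambda;Y)=I(\Lambda;B|Y)$. Summing in each direction proves both bounds.
\end{proof}

\subsection{Rare Inputs}
According to \eqref{eq:fw}, the players can save on forward information only by leaving coherence on Alice's side. The next lemma shows that a rare input of Bob is an inefficient way of doing so.

\begin{lemma}
\label{lem:rare}
Let $\sigma$ and $\rho$ be states on $R_XA$, with $\dim R_X\le3$ and $A$ of any dimension. Put $\rho_s=(1-s)\sigma+s\rho$ and $\chi(s)=H(\rho_s)-(1-s)H(\sigma)-sH(\rho)$. For $0<w<1/2$,
\begin{align}
\Coh(\rho_w)&\le24\Coh(\sigma)+\frac{12}{\ln(1/(2w))}\,\chi(w),\label{eq:rare1}\\
w\Coh(\rho)&\le\chi(w)+\Coh(\rho_w).\label{eq:rare2}
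\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:rare}. The idea is that coherence present at weight $w$ persists, by convexity, at every larger weight. Each of the roughly $\log(1/w)$ scales between $w$ and $1$ then makes its own contribution to $\chi(w)$.

From now on we fix $w:=2^{-71}$, so that the coefficient of $\chi(w)$ in \eqref{eq:rare1} is at most $1/4$.

\section{Uncomputability for Boolean Functions under a Prior}
We now prove our first main result.

\begin{theorem}
\label{thm:bool}
There are constants $t,\gamma,\varepsilon_0>0$ and an algorithm that maps a Turing machine $M$ to a total Boolean function $f$ and a rational distribution $\mu$ with the following properties.
\begin{enumerate}
\item If $M$ halts, then $QIC(f,\mu,0)=t$.
\item Otherwise, every protocol $\Pi$ that computes $f$ with error at most $2\varepsilon_0$ on average over $\mu$ satisfies $QIC(\Pi,\mu)\ge t+\gamma$.
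\end{enumerate}
\end{theorem}

We build $f$ and $\mu$ from a weighted graph $G$. Alice's alphabet is $\XX=V\times\mathbb Z_3$. Bob's alphabet $\YY$ consists of subsets of $\XX$ of four kinds:
\begin{itemize}
\item the \emph{cross pairs} $\{(u,c),(v,c)\}$, for each edge $uv$ and each $c\in\mathbb Z_3$;
\item the \emph{inner pairs} $\{(u,1),(u,2)\}$, for $u\in V$;
\item the \emph{triples} $\{u\}\times\mathbb Z_3$, for $u\in V$;
\item the \emph{idle} input, which is the whole set $\XX$.
\end{itemize}
We mark one element of each pair arbitrarily, and we mark the element $(u,0)$ of each triple. The idle input has no marked element. We set $f(x,y)=1$ if $x$ is the marked element of $y$, and $f(x,y)=0$ otherwise. We call $(x,y)$ \emph{legal} if $x\in y$.

Let $\alpha:=w/120$ and $Z:=1+2\alpha+w/2$. To sample from $\mu$, draw $(u,v)\sim\pi$ and a uniform $c\in\mathbb Z_3$. Then choose row $i$ of the following table with probability $m_i$, and draw $X$ and $Y$ independently as indicated.
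\begin{center}
\begin{tabular}{c|c|l|l}
$i$&$m_i$&$X$ is uniform on&$Y$ is\\\hline
1&$\alpha/Z$&$\{(u,c),(v,c)\}$&this cross pair\\
2&$1/Z$&$\{(u,1),(u,2)\}$&the triple of $u$ with probability $w$, else this inner pair\\
3&$\alpha/Z$&$\{u\}\times\mathbb Z_3$&idle with probability $w$, else this triple\\
4&$w/(2Z)$&$\{(u,0)\}$&the triple of $u$
\end{tabular}
\end{center}
This distribution is supported on legal inputs. Given any non-idle $y$, the input $X$ is uniform on $y$; row 4 ensures this for triples. We define the constants
\begin{equation}
\iota:=\Pr[Y\text{ is idle}]=wm_3,\qquad
\beta:=\Pr[Y\text{ is not a pair}]=\frac{3w/2+\alpha}{Z},\qquad
t:=\frac{1-\beta+\beta\log3}{2}.
\end{equation}
None of them depends on $G$.

\subsection{From Colourings to Protocols}
\begin{proposition}
\label{prop:upper}
If $G$ is colourable, then $QIC(f,\mu,0)\le t$.
\end{proposition}

We use the following protocol, both here and in Section~\ref{sec:total}.

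\begin{protocol}
\label{prot:trit}
Fix a $\delta$-colouring. The players share a maximally entangled state on its space.
\begin{enumerate}
\item On input $(u,c)$, Alice measures $\{(P^u_a)^T\}_a$ and obtains $a$. She sends the trit $d=c+a$ and keeps a copy.
\item If Bob is not idle, he measures $P^v$ for each of the one or two vertices $v$ occurring in $y$, in a fixed order. Call the outcomes $b_v$.
\item To each $(v,c')\in y$ he assigns the candidate trit $c'+b_v$. His guess $\hat x$ is an element of $y$ whose candidate is $d$, or any element of $y$ if there is none.
\end{enumerate}
\end{protocol}

On a legal non-idle input, the candidates are distinct and the candidate of $x$ equals $d$, except with probability $O(\delta^2)$. For inner pairs and triples this holds with certainty, since $b_u=a$.

Consider a cross pair on the edge $uv$, with Alice at $u$. In either order of measurement, $\Pr[b_v=a]=\sum_a\|P^v_aP^u_a\|_2^2\le3\delta^2$. If Bob measures $u$ first, then $b_u=a$. If he measures $v$ first, then
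\[
\Pr[b_u\ne a]=\sum_{a\ne a'}\sum_b\|P^u_{a'}P^v_bP^u_a\|_2^2 .
\]
Each norm is at most $\delta$ when $b\in\{a,a'\}$. For the third value of $b$, substituting $P^v_b=1-P^v_a-P^v_{a'}$ bounds it by $2\delta$. This proves the claim.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Run Protocol~\ref{prot:trit} with its measurements purified. Alice keeps a copy of the message, so $H(C|A)\le0$, and $C$ is classical in the marginal on $CB$. When $Y$ is a pair, Bob can produce, without the message, a list of two trits that contains it except with probability $O(\delta^2)$. In the other cases its entropy is at most $\log3$. Thus $H(C|B)\le2t+o(1)$, and the cost is at most $t+o(1)$ as $\delta\to0$.

We now remove the error on all inputs, legal or not. We adapt the AND protocol of Jain, Radhakrishnan and Sen, as described in Ref.~\cite{BGKMT}. Let $g=1$ if Bob is not idle and $\hat x\ne x$, and let $g=0$ otherwise. Fix an integer $r$ and let $\theta=\pi/(4r)$, where $\pi$ here is the usual constant. Bob prepares a qubit in the state $\ket\xi=\cos\theta\ket0+\sin\theta\ket1$. The players then repeat the following steps $r$ times.
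\begin{enumerate}
\item Bob sends a register that holds $\hat x$ if the qubit is $\ket1$ and he is not idle. Otherwise the register is blank.
\item Alice applies the phase $-1$ if the register is neither blank nor equal to $x$, and returns it.
\item Bob uncomputes the register and applies $2\proj\xi-1$ to the qubit.
\end{enumerate}
If $g=0$, the qubit stays in $\ket\xi$. If $g=1$, each repetition rotates it by $2\theta$, so it ends orthogonal to $\ket\xi$. Bob therefore learns $g$ exactly. He sends $g$, and Alice replies with $x$ if $g=1$ and with a blank otherwise. A non-idle Bob now knows $x$, and an idle Bob outputs $0$. The protocol has zero error.

Under $\mu$ we have $\Pr[g=1]=O(\delta^2)$. Each of the $2r$ messages in the loop is blank except with probability $\theta^2+O(\delta^2)$, and the last two messages are constant except with probability $O(\delta^2)$. A message costs at most its entropy. As $\delta\to0$, the added cost is therefore at most
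\[
2r\big(h_2(\theta^2)+\theta^2\log|\XX|\big)+o(1)
\]
for $r\geq 2$. Letting $r\to\infty$ completes the proof.
\end{proof}

\subsection{From Protocols to Colourings}
\begin{proposition}
\label{prop:lower}
Let $\Pi$ compute $f$ with average error at most $\varepsilon\le1/2$ under $\mu$. Then $QIC(\Pi,\mu)\ge t-42h_2(\varepsilon)$. Moreover, if $QIC(\Pi,\mu)\le t+\gamma$ with $\gamma\geq0$, then
\[
\defect(G)\le c_0\big(\gamma+h_2(\varepsilon)\big)^{1/4}
\]
for an absolute constant $c_0$.
\end{proposition}

We will show that the final states of the idle Bob satisfy the hypotheses of the following lemma, which is proved in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:round}
Let $\omega_{u,c}$, for $(u,c)\in V\times\mathbb Z_3$, be states on a register $B$. Suppose that each of the following is at most $\delta$:
\begin{enumerate}
\item the information $I(u;B)$, when $u\sim\pi$ and $c$ is uniform;
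\item the entropy $H(c|B,u)$, for the same distribution;
\item the conditional entropy, given $B$, of a uniform bit that selects $\omega_{u,c}$ or $\omega_{v,c}$, averaged over $(u,v)\sim\pi$ and uniform $c$.
\end{enumerate}
Then $\defect(G)=O(\delta^{1/4})$, with an absolute implied constant.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\varphi:=H(f(X,Y)|B)$ in the final state. Fano's inequality gives $\varphi\le h_2(\varepsilon)$. Since $B$ contains $Y$, this entropy is an average over $y$ of nonnegative terms.

To each of the rows $i=1,2,3$ we attach a common input $y_0$ and a rare input $y_1$ of Bob:
\[
(y_0,y_1)=(\text{cross pair},\text{idle}),\quad(\text{inner pair},\text{triple}),\quad(\text{triple},\text{idle}),
\]
respectively. Let $p$ be Alice's distribution in that row, and apply Lemma~\ref{lem:rare} with $\sigma=\rho_{p,y_0}$ and $\rho=\rho_{p,y_1}$. Write $e_i(s)$ and $\chi_i$ for the averages of $\Coh(\rho_s)$ and $\chi(w)$ over $u$, $v$ and $c$. We obtain
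\begin{equation}
\label{eq:two}
e_i(w)\le24e_i(0)+\tfrac14\chi_i,\qquad w\,e_i(1)\le\chi_i+e_i(w).
\end{equation}
By Lemma~\ref{lem:mix}, $e_i(0)$ and $e_i(1)$ are Bob's average uncertainties about $X\sim p$ on the inputs $y_0$ and $y_1$.

\emph{Step 1: backward information.}
The table expresses $\mu$ as a mixture of product distributions. A second such expression starts from row 1, with the idle input substituted for the cross pair with probability $w$. This modified row, with mass $m_1$, is dominated pointwise by $\mu$. Indeed, it puts less mass on each cross pair, and it agrees with $\mu$ on the idle input because $m_1=m_3$ and $\pi$ is symmetric. We complete it to $\mu$ with point masses. Applying \eqref{eq:bw} to the two mixtures gives
\begin{equation}
\label{eq:back}
m_2\chi_2+m_3\chi_3\le\Ibw,\qquad m_1\chi_1\le\Ibw.
\end{equation}

\emph{Step 2: the coherence terms.}
When $Y$ is a pair, the value of $f$ determines $X$. Hence $m_1e_1(0)\le\varphi$ and $(1-w)m_2e_2(0)\le\varphi$. By \eqref{eq:two},
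\begin{equation}
\label{eq:L2}
m_2e_2(w)\le48\varphi+\tfrac14m_2\chi_2.
\end{equation}
When $Y$ is a triple, $f=1$ determines $X$, whereas $f=0$ leaves $X$ uniform on the inner pair. The chain rule gives
\[
e_3(0)=H(f|B,Y\text{ is a triple})+\tfrac23e_2(1).
\]
Triples have probability at least $m_3$, and $m_3=wm_2/120$. With \eqref{eq:two} and \eqref{eq:L2}, this yields
\[
m_3e_3(0)\le\varphi+\tfrac1{120}\,m_2\,w\,e_2(1)\le\varphi+\tfrac1{120}\big(48\varphi+\tfrac54m_2\chi_2\big).
\]
A further use of \eqref{eq:two} and \eqref{eq:back} gives
\begin{equation}
\label{eq:L3}
m_3e_3(w)\le34\varphi+\tfrac14(m_2\chi_2+m_3\chi_3)\le34\varphi+\tfrac14\Ibw.
\end{equation}
For the mixture in the table, row 4 has no coherence. The sum in \eqref{eq:fw} is therefore
\begin{equation}
\label{eq:loss}
m_1e_1(0)+m_2e_2(w)+m_3e_3(w)\le83\varphi+\tfrac12\Ibw.
\end{equation}

\emph{Step 3: forward information.}
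Let $\Lambda$ record the row of the table and the set on which $X$ is uniform. Since $X$ and $Y$ are independent given $\Lambda$, we have $H(X|\Lambda)=H(X|\Lambda Y)$.

Condition on a non-idle $y$. Given the value of $f$, the input $X$ is either determined or uniform on an inner pair, whatever $\Lambda$ is. Thus
\[
I(\Lambda;X|y)=I(\Lambda;f|y)\le I(\Lambda;B|y)+H(f|B,y),
\]
and so
\[
I(\Lambda;B|y)+H(X|\Lambda,y)\ge H(X|y)-H(f|B,y)=\log|y|-H(f|B,y).
\]
On the idle input, $\Lambda$ amounts to Alice's vertex $u$. The left side then equals $J+\log3$, where $J:=I(u;B|Y\text{ is idle})$. Averaging over $y$ gives
\[
I(\Lambda;B|Y)+H(X|\Lambda)\ge2t+\iota J-\varphi.
\]
We insert this and \eqref{eq:loss} into \eqref{eq:fw}, and add $\Ibw$ to both sides:
\begin{equation}
\label{eq:main}
2\,QIC(\Pi,\mu)\ \ge\ 2t+\iota J+\tfrac12\Ibw-84\varphi.
\end{equation}
This proves the first claim.

\emph{Step 4: the idle states.}
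Suppose that $QIC(\Pi,\mu)\le t+\gamma$. Then \eqref{eq:main} gives $\iota J\le2\gamma+84\varphi$ and $\Ibw\le4\gamma+168\varphi$. Recall that $\iota=wm_3=wm_1$. By \eqref{eq:two}, \eqref{eq:back} and \eqref{eq:L3},
\[
\iota\,e_3(1)\le\tfrac54\Ibw+34\varphi,\qquad
\iota\,e_1(1)\le\tfrac54\Ibw+24\varphi.
\]
Hence $J$, $e_3(1)$ and $e_1(1)$ are all at most $(5\gamma+244\varphi)/\iota$. Let $\omega_{u,c}$ be Bob's final state when he is idle and Alice holds $(u,c)$. For these states, $J$, $e_3(1)$ and $e_1(1)$ are exactly the three quantities in Lemma~\ref{lem:round}. Since $\iota$ is an absolute constant, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bool}]
Fix positive rationals $\gamma,\varepsilon_0\le1/4$ such that
\[
c_0\big(\gamma+h_2(2\varepsilon_0)\big)^{1/4}<s_0\qquad\text{and}\qquad h_2(\varepsilon_0)\le\gamma.
\]
Build $f$ and $\mu$ from the graph of Theorem~\ref{thm:CM}. If $M$ halts, Proposition~\ref{prop:upper} and the first claim of Proposition~\ref{prop:lower} give $QIC(f,\mu,0)=t$. If $M$ does not halt, a protocol with average error at most $2\varepsilon_0$ and cost at most $t+\gamma$ would give $\defect(G)<s_0$, a contradiction.
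\end{proof}

\subsection{Output at Both Players}
Give Bob an additional uniform input bit $z$. Let $f'(x,(y,z))=f(x,y)\oplus z$, and let $\mu'$ be the resulting input distribution.

\begin{corollary}
\label{cor:both}
Suppose that both players must output $f'$, and let $\varepsilon\in[0,\varepsilon_0]$. The quantum information complexity of $f'$ under $\mu'$ with error $\varepsilon$ is at most $t+1/2$ if $M$ halts, and at least $t+1/2+\gamma/2$ otherwise.
\end{corollary}

\begin{proof}
For the upper bound, Bob computes $f$, sends $f\oplus z$ and keeps a copy. By \eqref{eq:cost}, this last message costs at most $1/2$.

Conversely, take a protocol for $f'$ and hand the purification $R_z$ of $z$ to Bob. The bit $z$ becomes his private randomness, and we obtain a protocol for $f$ with no larger error. By the chain rule, the cost of each message of Alice falls by $\frac12I(C;R_z|B)\ge0$, and the cost of each message of Bob falls by $\frac12I(C;R_z|AR)$. By \eqref{eq:flow}, the total decrease is at least $\frac12I(R_z;AR)_{\rm final}$. Alice's output and $R$ determine $z$ with error at most $\varepsilon$, so this is at least $(1-h_2(\varepsilon))/2\ge(1-\gamma)/2$. Theorem~\ref{thm:bool} now gives the lower bound.
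\end{proof}

\section{Prior-Free Uncomputability for Total Functions}
\label{sec:total}
We now pass from a prior to worst-case inputs.

\begin{theorem}
\label{thm:total}
There are constants $\eta,\varepsilon_0>0$ and an algorithm that maps a Turing machine $M$ to a positive integer $K$ and the table of a total function $F$, with non-Boolean outputs, such that the three quantities
\[
AQCC(F),\qquad QIC(F,\varepsilon_0),\qquad QCC(F,\varepsilon_0)
\]
are all at most $K$ if $M$ halts, and all at least $(1+\eta)K$ otherwise.
\end{theorem}

Take $f$ and $\mu$ from Theorem~\ref{thm:bool}, and let $\ell$ be a block length to be chosen. Alice's input is any $x^\ell\in\XX^\ell$. Bob's alphabet is the set of \emph{admissible} strings $y^\ell\in\YY^\ell$, namely those in which at most $(\beta+\gamma/2)\ell$ entries are not pairs. On the product of these two alphabets we define
\begin{equation}
F(x^\ell,y^\ell):=\begin{cases}\big(f(x_i,y_i)\big)_{i\le\ell}&\text{if every position }(x_i,y_i)\text{ is legal},\\ *&\text{otherwise.}\end{cases}
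\end{equation}
We call a block \emph{bad} if it contains an illegal position.

We use the distributed search of Buhrman, Cleve and Wigderson~\cite{BCW}. On $N$ positions it exchanges $O(\sqrt N\log(N|\XX||\YY|))$ qubits. If some position is illegal, it finds one with probability at least $1/2$. The players check the result, so a legal position is never reported.

For $n$ blocks, the total error must vanish while the cost per block stays bounded. The next lemma achieves this by testing groups of increasing size, as in the amortized equality protocol of Ref.~\cite{FKNN}. It is proved in Appendix~\ref{app:batch}.

\begin{lemma}
\label{lem:batch}
Fix $G$ and $\ell$, and let $L=\sqrt\ell\log(\ell|\XX||\YY|)$. For large $n$, both players can learn which of $n$ blocks are bad by exchanging at most $c_1nL$ qubits, where $c_1$ is an absolute constant. The worst-case error tends to zero as $n\to\infty$.
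\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
\emph{Upper bound.} Suppose that $M$ halts. On $n$ blocks, the players first identify the bad blocks, for which Bob outputs $*$. On every remaining position they perform the measurements of Protocol~\ref{prot:trit}, but Alice does not send her trits. We take $\delta$ so small that the total failure probability $O(n\ell\delta^2)$ is negligible.

Bob has two candidate trits at each position where he holds a pair, and three at every other position. By admissibility, his list of candidates for Alice's whole string has size at most $2^{n\ell\kappa}$, where
\[
\kappa=1+(\beta+\gamma/2)(\log3-1)\le2t+\gamma/3.
\]
Alice applies a shared random hash function with $\lceil n\ell\kappa\rceil+k$ output bits, and sends the result by superdense coding. Except with probability $2^{-k}$, no wrong candidate has the same hash. Bob then recovers the trits, hence each $x_i$ at a non-idle position, and hence the outputs. Taking $k=\lceil\log n\rceil$ and using Lemma~\ref{lem:batch}, we find
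\[
AQCC(F)\le\ell(t+\gamma/6)+c_1L.
\]
For a single block, we repeat the search $O(\log(1/\varepsilon_0))$ times and take $k=O(\log(1/\varepsilon_0))$. This gives
\[
QIC(F,\varepsilon_0)\le QCC(F,\varepsilon_0)\le\ell(t+\gamma/6)+c_2L
\]
for an absolute constant $c_2$. We choose $\ell$, computably from $G$, so that
\[
\max(c_1,c_2,1)\,L\le\gamma\ell/6\qquad\text{and}\qquad e^{-\gamma^2\ell/2}\le\varepsilon_0.
\]
All three quantities are then at most $\ell(t+\gamma/3)$. We let $K$ be an integer between $\ell(t+\gamma/3)$ and $\ell(t+\gamma/2)$.

\emph{Lower bound.} Suppose that $M$ does not halt, and let $\Pi$ compute $F^n$ with worst-case error at most $\varepsilon_0$, for some $n\ge1$. Let $\Pi'$ be the protocol in which Bob replaces each inadmissible block by a fixed admissible one and then runs $\Pi$. Under $\mu^{\otimes n\ell}$, every position is legal. By Hoeffding's inequality, a given block is inadmissible with probability at most $\varepsilon_0$. Thus $\Pi'$ outputs each $f(x_i,y_i)$ with average error at most $2\varepsilon_0$.

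The original string that Bob retains can only lower $H(C|B)$ in \eqref{eq:cost}. Therefore
\[
QIC(\Pi',\mu^{\otimes n\ell})\le\max_\nu QIC(\Pi,\nu).
\]

We now apply the direct sum argument of Ref.~\cite{T15}. Let $\Pi_i$ place its input at position $i$ of $\Pi'$. The other inputs are part of the shared entangled state, with their purifications $R_{<i}$ held by Bob and $R_{>i}$ held by Alice. In $\Pi_i$, a message of Alice costs $\frac12I(C;R_i|BR_{<i})$, and a message of Bob costs $\frac12I(C;R_i|AR_{>i})$. The chain rule and Theorem~\ref{thm:bool} give
\[
\max_\nu QIC(\Pi,\nu)\ \ge\ QIC(\Pi',\mu^{\otimes n\ell})=\sum_{i=1}^{n\ell}QIC(\Pi_i,\mu)\ \ge\ n\ell(t+\gamma).
\]
Communication is at least information, so all three quantities are at least $\ell(t+\gamma)\ge K+\gamma\ell/2$. Since $K\le\ell$, the theorem holds with $\eta=\gamma/2$.
\end{proof}

\begin{corollary}
\label{cor:ent}
There is no computable function $E$ such that every total function $F$ with $QCC(F,\varepsilon_0)>0$ has a protocol with error at most $\varepsilon_0$, fewer than $(1+\eta)QCC(F,\varepsilon_0)$ qubits of communication, and a shared state of Schmidt rank at most $E(F)$.
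\end{corollary}

\begin{proof}
Consider a protocol with Schmidt rank at most $E(F)$ that exchanges $q$ qubits. For a fixed input of one player, sending or receiving a qubit at most doubles the dimension of the workspace that this player can reach. Workspaces of dimension $2^qE(F)$ therefore suffice.

The existence of such a protocol with $q<(1+\eta)K$ and error at most $\varepsilon_0$ is then a first-order statement over the reals, which is decidable by Tarski's theorem. For the pair $(F,K)$ of Theorem~\ref{thm:total}, which has $QCC(F,\varepsilon_0)>0$, this statement would hold exactly when $M$ halts.
\end{proof}

\section{Conclusion}
We showed that, at zero or small error, the quantum information complexity of a Boolean function under a given distribution cannot be approximated by any algorithm. We obtained the same conclusion for the worst-case amortized entanglement-assisted communication cost of total functions. The compression theorems for interactive quantum protocols thus describe an optimal rate that cannot be evaluated in general.

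Our results have three limitations. First, the gap and the permitted error are absolute but extremely small constants. We do not know whether approximation within a factor of two is possible, or what happens at error $1/3$. Second, the prior-free theorem uses non-Boolean outputs, and the prior-free Boolean case remains open. Third, our protocols consume an unbounded amount of entanglement per copy, so the argument does not apply to amortized communication without prior entanglement.

\appendix
\section{Information Flow Proofs}
\subsection{Proof of Lemma~\ref{lem:rare}}
\label{app:rare}
Both inequalities are homogeneous in the unit of entropy, so we work in nats. By continuity, we may assume that $\sigma$ and $\rho$ are positive definite.

Let $\chi_\DD(w)\ge0$ be the analogue of $\chi(w)$ for the states $\DD\sigma$ and $\DD\rho$. Expanding the definitions gives
\[
\chi(w)-\chi_\DD(w)=(1-w)\Coh(\sigma)+w\Coh(\rho)-\Coh(\rho_w),
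\]
which proves \eqref{eq:rare2}.

For $\omega>0$ and Hermitian $T$, consider the Bogoliubov--Kubo--Mori form
\[
g_\omega(T):=\int_0^\infty\Tr\big[T(\omega+r)^{-1}T(\omega+r)^{-1}\big]\,dr=-\frac{d^2}{ds^2}H(\omega+sT)\Big|_{s=0}.
\]
It is a positive quadratic form in $T$. Inversion reverses the operator order, and $g_{k\omega}=g_\omega/k$. Hence
\begin{equation}
\label{eq:order}
\omega\le k\omega'\quad\Longrightarrow\quad g_{\omega'}\le k\,g_\omega.
\end{equation}
If $\tau$ is block diagonal, then diagonal and off-diagonal blocks are orthogonal for $g_\tau$. Hence
\begin{equation}
\label{eq:orth}
g_\tau(T-\DD T)\le g_\tau(T).
\end{equation}

We next compare $g$ with the relative entropy, following Gao and Rouz\'e~\cite{GR}. Taylor's formula gives
\[
D(\omega\|\tau)=\int_0^1(1-r)\,g_{(1-r)\tau+r\omega}(\omega-\tau)\,dr.
\]
For $\tau=\DD\omega$, the pinching inequality $\omega\le3\tau$ implies $(1-r)\tau\le(1-r)\tau+r\omega\le3\tau$. With \eqref{eq:order}, we obtain
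\begin{equation}
\label{eq:compare}
\tfrac16\,g_{\DD\omega}(\omega-\DD\omega)\le\Coh(\omega)\le g_{\DD\omega}(\omega-\DD\omega).
\end{equation}

Let $T=\rho-\sigma$ and $\Gamma(s):=g_{\rho_s}(T)=-\chi''(s)$. Fix $s\in[w,1/2]$ and put $\tau_s=\DD\rho_s$. Then
\[
\rho_s-\tau_s=(\sigma-\DD\sigma)+s(T-\DD T),\qquad\DD\sigma\le2\tau_s,\qquad\rho_s\le3\tau_s.
\]
Combining \eqref{eq:order}, \eqref{eq:orth} and \eqref{eq:compare}, we get
\[
\Coh(\rho_s)\le2g_{\tau_s}(\sigma-\DD\sigma)+2s^2g_{\tau_s}(T)\le24\Coh(\sigma)+6s^2\Gamma(s).
\]
Since $\rho_w=(1-w/s)\sigma+(w/s)\rho_s$, convexity gives
\[
\Coh(\rho_w)-24\Coh(\sigma)\le6ws\,\Gamma(s).
\]
We divide by $s$ and integrate over $[w,1/2]$:
\[
\big(\Coh(\rho_w)-24\Coh(\sigma)\big)\ln\frac1{2w}\le6w\int_w^{1/2}\Gamma(s)\,ds.
\]
Finally, $\chi(0)=\chi(1)=0$, so
\[
\chi(w)=(1-w)\int_0^ws\,\Gamma(s)\,ds+w\int_w^1(1-s)\Gamma(s)\,ds\ge\frac w2\int_w^{1/2}\Gamma(s)\,ds.
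\]
The last two displays prove \eqref{eq:rare1}.\qed

\section{Reduction Proofs}
\subsection{Proof of Lemma~\ref{lem:round}}
\label{app:round}
We may assume $\delta\le1$. Let $\omega_u=\frac13\sum_c\omega_{u,c}$ and $\omega=\mathbb E_{u\sim\pi}\,\omega_u$. For operators or numbers depending on $(u,v,c)$, we write $S\approx S'$ if the average of $\|S-S'\|_1$ over $(u,v)\sim\pi$ and uniform $c$ is $O(\sqrt\delta)$.

The first hypothesis and Pinsker's inequality give $\omega_u\approx\omega$. The second gives measurements $\{M^u_c\}_c$ that identify $c$ from $\omega_{u,c}$ with average error at most $\delta$. By \eqref{eq:gentle}, we have $\sum_{c'}M^u_c\omega_{u,c'}\approx\omega_{u,c}$. Taking adjoints and using the symmetry of $\pi$, we conclude that
\[
3M^u_c\,\omega\approx\omega_{u,c},\qquad3\,\omega M^v_c\approx\omega_{v,c}.
\]
The third hypothesis gives operators $0\le N\le1$, depending on $(u,v,c)$, that accept $\omega_{u,c}$ and reject $\omega_{v,c}$ with average error at most $\delta$. By \eqref{eq:gentle}, $N\omega_{u,c}\approx\omega_{u,c}$ and $\omega_{v,c}N\approx0$. Using the cyclicity of the trace,
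\begin{equation}
\label{eq:edge}
\Tr(M^v_c\omega_{u,c})\approx\Tr(M^v_cN\omega_{u,c})\approx3\Tr(M^v_cNM^u_c\omega)\approx\Tr(NM^u_c\omega_{v,c})\approx0.
\end{equation}

We now define a strategy. The players share a purification of $\omega$, with $B$ held by Bob. On question $v$, Bob measures $M^v$. On question $u$, Alice applies the Uhlmann isometry towards the purification $3^{-1/2}\sum_c\ket c\ket{\omega_{u,c}}$ of $\omega_u$, where $\ket{\omega_{u,c}}$ purifies $\omega_{u,c}$. She then measures $c$.

By Jensen's inequality, her isometry has average error $O(\delta^{1/4})$. Up to this error, her answer $c$ is uniform and Bob holds $\omega_{u,c}$. In that ideal situation, the answers differ on equal questions with average probability at most $\delta$. By \eqref{eq:edge}, they agree on an edge with average probability $O(\sqrt\delta)$. Hence $\defect(G)=O(\delta^{1/4})$.\qed

\subsection{Proof of Lemma~\ref{lem:batch}}
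\label{app:batch}
Let $h=\lceil3\log(2\log n)\rceil$. Split the blocks into groups of size $2^h=O(\log^3n)$, padding the last group with blocks that are not bad. Place the blocks of each group at the leaves of a complete binary tree.

A \emph{test} at a node of height $j$ runs the distributed search $\lceil2^{j/3}\rceil$ times on the unflagged blocks below that node. If it finds an illegal position, it flags one block containing such a position. A test costs $O\big((j+1)2^{5j/6}L\big)$ qubits. The players process the nodes from the leaves upwards. At each node they repeat the test until it finds nothing. Only bad blocks are ever flagged.

Say that a node \emph{errs} if an unflagged bad block remains below it after it is processed. At most $2^j$ tests are run at a node of height $j$ while such a block remains. The node therefore errs with probability at most
\[
p_j:=2^j\,2^{-2^{j/3}}.
\]
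In particular, the probability that some root errs is at most $np_h\le2^h/n$, which tends to zero.

A leaf runs at most two tests. A node of height $j\ge1$ runs a single test unless one of its children erred. Its expected number of tests is thus at most $1+2^{j+1}p_{j-1}$, which is bounded uniformly in $j$. For large $n$, the expected total communication is therefore at most
\[
\sum_{j=0}^h\frac{2n}{2^j}\cdot O\big((j+1)2^{5j/6}L\big)\le c\,nL
\]
for an absolute constant $c$.

For a fixed input, the costs of different groups are independent, and each is always at most $L\cdot\operatorname{polylog}n$. By Chebyshev's inequality, the total exceeds $2cnL$ with probability tending to zero. The players abort if it does. Both of them know the course of the procedure at every step, so they can follow a fixed schedule of alternating one-qubit messages at the price of a factor of two.\qed

\end{document}
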